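# FACETS BEYOND SOLITARY ITEMS FOR THE $k$-GRAPHIC KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *graphic* knapsack set, the light items fit together, while the heavy items conflict with one another and with the heaviest light item. We call such a set *$k$-graphic* if fewer than $k$ items are compatible with some heavy item. Bhowmik and Jayaswal showed that, for $k\le 2$, *Solitary item inequalities* and nonnegativity describe its convex hull. We ask how many further facets can appear for larger $k$. We describe the convex hull for every $k$ and study $F(n,k)$, the largest number of further facets with $n$ items. We prove that $F(n,k)\le\min\{n,2^k\}^{k-1}$. As $k\to\infty$, we prove that $F(n,k)=n^{(1-o(1))k}$ uniformly for $2k\le n\le\varphi^k$, where $\varphi$ is the golden ratio. For all $n\ge\varphi^k$, the number $F(n,k)$ lies between $\varphi^{(1-o(1))k^2}$ and $2^{k^2}$.

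**Key words.** 0/1 Knapsack, Graphic knapsack, Solitary item inequalities, Facets, Convex hull, Minkowski sum

**MSC codes.** 90C10, 90C57, 52B12

## 1. Introduction.

Let $N=\{1,\dots,n\}$ be a set of items with integer weights $0<a_1\le\dots\le a_n\le b$, and let $\mathbb B=\{0,1\}$. The 0/1 knapsack set is $X=\{x\in\mathbb B^n:\sum_{i\in N}a_ix_i\le b\}$, and the knapsack polytope is $K=\operatorname{conv}(X)$. Many facets of $K$ arise from covers and lifting [1, 15] or from weight inequalities [14]; see [6] for a survey. Bhowmik and Jayaswal [2] identified the facets with nonnegative integer coefficients and right-hand side 1, and named them *Solitary item inequalities*.

Complete descriptions of $K$ are known only for special weights. For example, Weismantel [14] treats the case in which every weight is 1 or exceeds $b/2$. *Graphic* knapsack sets go back to Wolsey [15]. In [2], Solitary item inequalities and nonnegativity are shown to describe two subclasses, the *1-graphic* and *2-graphic* sets. A graphic set with one further facet is also given there. The two subclasses begin an evident hierarchy, which suggests our question: *how many facets do Solitary item inequalities miss at level $k$?* We know of no earlier bounds in terms of $k$.

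For general $n$-dimensional 0/1-polytopes, the maximum number of facets is $O((n-2)!)$ [5], and Castillo and Ferroni [3] recently showed that it is at least $(n-\lceil2\log_2n\rceil-1)!$ for $n\ge10$. A $k$-graphic set has at most $k-1$ items that interact nontrivially with the heavy items, and a single 0/1-polytope on these items has only $2^{O(k\log k)}$ facets. We show that a $k$-graphic knapsack polytope can nevertheless miss $2^{\Theta(k^2)}$ facets in the above sense, and never more, however large $n$ is.

The paper proceeds as follows. In section 2, we describe the convex hull of every $k$-graphic knapsack set and determine, up to the order of the items, exactly which coefficient vectors the class requires. In section 3, we prove our main result, Theorem 3.1. It shows that the largest number of missed facets is $n^{(1-o(1))k}$ for $2k\le n\le\varphi^k$, where $\varphi=(1+\sqrt5)/2$, and is $2^{\Theta(k^2)}$ for all larger $n$. The main step, in subsection 3.3, counts the hyperplanes spanned by binary strings without consecutive ones. The constant in the exponent $\Theta(k^2)$ is left between $\log_2\varphi\approx0.694$ and $1$.

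## 2. Residual inequality.

We write $e_i$ for a unit vector and $f(P)$ for the number of facets of a polytope $P$ within its affine hull. An integer vector is *primitive* if its entries have greatest common divisor 1. Logarithms are to base 2.

Following [2], item $i$ is *solitary* if $2a_i\le b+1$ or $a_{i-1}+a_i\le b$, where $a_0=0$. Its Solitary item inequality is

$$x_i+\sum_{j\ne i:\ a_i+a_j>b}x_j\le1,$$

and this inequality is always facet-defining [2, Proposition 2.11].

**Definition 2.1** ($k$-graphic knapsack). *$X$ is $k$-graphic if, for some $t\in\{1,\dots,n-1\}$,*

*(i) $a_{\min\{k,t\}}+a_{t+1}>b$, and*

*(ii) $\sum_{i=1}^ta_i\le b$.*

For $n\ge3$, the cases $k=1,2$ are the classes of [2]. The classes grow with $k$, and their union is the class of graphic sets.

Put $d=\min\{k,t\}-1$. We call the items of $S=\{1,\dots,d\}$ *small*, those of $M=\{d+1,\dots,t\}$ *middle*, and those of $H=\{t+1,\dots,n\}$ *heavy*. Heavy item $j$ leaves the residual capacity $c_j=b-a_j$. Define

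$$Y_0=\mathbb B^d,\qquad Y_j=\Big\{y\in\mathbb B^d:\sum_{i\in S}a_iy_i\le c_j\Big\}\quad(j\in H),\qquad Q=\sum_{j\in H\cup\{0\}}\operatorname{conv}(Y_j),$$

where the last sum is a Minkowski sum.

A feasible packing is either an arbitrary subset of $S\cup M$, or one heavy item $j$ together with a point of $Y_j$. Every item $i\le t$ is solitary. For $i\in M$, the Solitary item inequality reads

$$x_i+\sum_{j\in H}x_j\le1.\tag{2.1}$$

**Definition 2.2** (Residual inequality). *For $p\in\mathbb R^d_{\ge0}$, let $z_j(p)=\max\{p\cdot y:y\in Y_j\}$. The Residual inequality of $p$ is*

$$\sum_{i\in S}p_ix_i+\sum_{j\in H}\big(z_0(p)-z_j(p)\big)x_j\le z_0(p).\tag{2.2}$$

This is the lifting of $\sum_{i\in S}p_ix_i\le\sum_{i\in S}p_i$ to the heavy items. For $p=e_i$, it is the Solitary item inequality of item $i$.

Let $L(p)$ be the span of all differences $y-y'$ in which $y$ and $y'$ maximize $p$ over the same set $Y_j$, $j\in H\cup\{0\}$. The next proposition is an instance of the Cayley trick [8].

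**Proposition 2.3.** *Inequality (2.2) is valid for $K$. For $p\ne0$, it is facet-defining if and only if $\dim L(p)=d-1$, that is, if and only if $p$ is an outer facet normal of $Q$.*

*Proof.* Validity follows from the description of the feasible packings. The tight points are:

- $(y,w,0)$, where $y$ maximizes $p$ over $Y_0$ and $w\in\mathbb B^M$;
- $(y,0,e_j)$, where $j\in H$ and $y$ maximizes $p$ over $Y_j$.

Their affine hull has dimension $\dim L(p)+|M|+|H|$. The face of $Q$ maximizing $p$ is the sum of the corresponding faces of the summands, so it has dimension $\dim L(p)$. ∎

**Definition 2.4.** *$\Pi_d$ is the set of primitive vectors $p\in\mathbb Z^d_{\ge0}$ for which $\{v\in\{0,\pm1\}^d:p\cdot v=0\}$ spans $p^\perp$.*

Thus the members of $\Pi_d$ are determined, up to scale, by the equalities among their subset sums. The positive ones appear in the work of Fishburn and Odlyzko on unique subjective probabilities [4].

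**Theorem 2.5.** *The facets of a $k$-graphic knapsack polytope are given by nonnegativity, by (2.1) for $i\in M$, and by (2.2) for the primitive nonnegative outer facet normals $p$ of $Q$. All these normals lie in $\Pi_d$. In particular, nonnegativity, (2.1), and (2.2) for $p\in\Pi_d$ describe $K$.*

*Proof.* The listed inequalities are facet-defining, and no two are proportional. Let $\pi\cdot x\le\pi_0$ define a facet other than a nonnegativity facet. Then $\pi\ge0$, since $\pi_i<0$ would force $x_i=0$ on the facet.

Let $p$ be the restriction of $\pi$ to $S$. By validity,

$$\varepsilon:=\pi_0-z_0(p)-\sum_{i\in M}\pi_i\ge0,\qquad \pi_j\le\pi_0-z_j(p)\quad(j\in H).$$

Add (2.2), $\pi_i$ times (2.1) for each $i\in M$, and $\varepsilon$ times (2.1) for $i=t$. The sum has right-hand side $\pi_0$. Its coefficients are $\pi_i$ on $S$, at least $\pi_i$ on $M$, and $\pi_0-z_j(p)$ on $H$.

Hence $\pi\cdot x\le\pi_0$ is a nonnegative combination of (2.1), (2.2) and nonnegativity constraints. Being facet-defining, it is a positive multiple of one of them. Proposition 2.3 now gives the list. Since $L(p)$ is spanned by vectors in $\{0,\pm1\}^d$, the primitive normals lie in $\Pi_d$. ∎

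Call a facet *extra* if it comes neither from nonnegativity nor from a Solitary item inequality, and let $\operatorname{ex}(X)$ be the number of extra facets.

**Corollary 2.6.** *$\operatorname{ex}(X)=f(Q)-2d$.*

*Proof.* The inequalities of Theorem 2.5 with right-hand side 1 are (2.1) and the cases $p=e_i$ of (2.2). So the extra facets correspond to the primitive nonnegative facet normals of $Q$ other than the $e_i$.

The $2d$ vectors $\pm e_i$ are facet normals of $Q$, because the cube is a summand. If $p_i<0$, the face of $Q$ maximizing $p$ lies in $\{y_i=0\}$. Hence the $-e_i$ are the only facet normals with a negative entry. ∎

Let $F(n,k)$ be the maximum of $\operatorname{ex}(X)$ over all $k$-graphic sets with $n$ items. It is nondecreasing in $k$. It is also nondecreasing in $n$, since duplicating a heavy item does not change the facet normals of $Q$.

*Remark 2.7.* The small weights and residual capacities can be prescribed. Take positive integers $a_1,\dots,a_d$ with sum $A$, and $m\ge1$ integers $c_j\in[0,A]$. Add one item of weight $A+1$ and items of weights $2A+1-c_j$, and put $b=2A+1$. After sorting, this is a $(d+1)$-graphic set with $d+1+m$ items and the given data.

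Every vector of $\Pi_d$ is needed. Qu and Lee [12, Corollary 3.4] prove an analogous statement for sums of staircase simplices.

**Proposition 2.8.** *For every $p\in\Pi_d$, up to the order of its entries, (2.2) is facet-defining for some $(d+1)$-graphic knapsack polytope.*

*Proof.* Apply Remark 2.7 with $a_i=\max\{p_i,1\}$ and all residual capacities $0,\dots,A$. The set $Y_0$ shows that $e_i\in L(p)$ whenever $p_i=0$.

Now let $v\in\{0,\pm1\}^d$ be orthogonal to $p$ and vanish wherever $p$ does. Its positive and negative parts $v^+,v^-$ both have weight and value $c=p\cdot v^+$. Since $p\cdot y\le a\cdot y$, both are optimal at residual capacity $c$, so $v\in L(p)$. These two kinds of vectors span $p^\perp$. ∎

**Corollary 2.9.** *For $k\le2$ there are no extra facets. For $k=3$, an extra facet must have $p=(1,1)$. For $k=4$, after padding with zeros, it must have*

$$p\in\{(1,1,0),\ (1,0,1),\ (0,1,1),\ (1,1,1),\ (1,1,2)\}.$$

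*Proof.* We have $\Pi_1=\{(1)\}$ and $\Pi_2=\{e_1,e_2,(1,1)\}$. A positive vector in $\Pi_3$ satisfies two independent relations of the form $p_i=p_j$ or $p_i+p_j=p_l$. It is therefore $(1,1,1)$ or a permutation of $(1,1,2)$.

For $(2,1,1)$ and $(1,2,1)$, the equality $\dim L(p)=2$ would require the two items of value 1 to form an optimal pair in some $Y_j$. But the lightest pair $\{1,2\}$ then also fits, and it has value 3. ∎

The first statement of Corollary 2.9 is [2, Theorem 3.8]. The counterexample $x_1+x_2+2x_3+4x_4+4x_5\le5$ of [2] is 3-graphic, and $p=(1,1)$ gives its extra facet $x_1+x_2+x_4+x_5\le2$.

**Example 2.10.** *The set $X=\{x\in\mathbb B^7:x_1+x_2+2x_3+5x_4+6x_5+7x_6+8x_7\le9\}$ is 4-graphic, with residual capacities $3,2,1$. Table 1 shows that all five candidates occur. Hence $F(n,4)=5$ for $n\ge7$.*

**Table 1.** *Extra facets of Example 2.10*

| $p$ | Facet | Basis of $L(p)$ |
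|---|---|---|
| $(1,1,0)$ | $x_1+x_2+x_7\le2$ | $e_3,\ e_1-e_2$ |
| $(1,0,1)$ | $x_1+x_3+x_6+x_7\le2$ | $e_2,\ e_1-e_3$ |
| $(0,1,1)$ | $x_2+x_3+x_6+x_7\le2$ | $e_1,\ e_2-e_3$ |
| $(1,1,1)$ | $x_1+x_2+x_3+x_5+x_6+2x_7\le3$ | $e_1-e_2,\ e_2-e_3$ |
| $(1,1,2)$ | $x_1+x_2+2x_3+x_5+2x_6+3x_7\le4$ | $e_1-e_2,\ e_1+e_2-e_3$ |

## 3. Number of facets of a $k$-graphic knapsack polytope.

**Theorem 3.1.**

*(i) For all $n\ge2$ and $k\ge1$,*

$$F(n,k)\le\min\{n,2^k\}^{k-1}.$$

*(ii) There is an absolute constant $C$ such that, for all sufficiently large $k$ and all $n\ge2k$,*

$$F(n,k)\ge\min\{n,\varphi^k\}^{(1-C/\log k)k}.$$

We prove (i) here, using the volume argument that [10] attributes to Bárány. The proof of (ii) is completed in subsection 3.4.

*Proof of Theorem 3.1(i).* Delete all middle items except $t$, and keep one heavy item for each distinct set $Y_j$, $j\in H$. The facet normals of $Q$ do not change, so neither does the number of extra facets. The sets $Y_j$ are nested and nonempty, so the number $m$ of remaining heavy items is at most $2^d$. The new polytope thus has dimension

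$$n'=d+m+1\le\min\{n,2^k\}.$$

It lies in the product of $[0,1]^d$ and a standard $(m+1)$-simplex, so its volume is at most $1/(m+1)!$.

No extra facet contains the origin. The pyramids with apex $0$ over the extra facets have disjoint interiors. Each is a full-dimensional lattice polytope and so has volume at least $1/n'!$. Therefore

$$\operatorname{ex}(X)\le\frac{n'!}{(m+1)!}\le(n')^d\le\min\{n,2^k\}^{k-1}.\qquad∎$$

### 3.1. Exact packings.

For the lower bounds, it suffices to consider packings that fill the residual capacity exactly.

**Lemma 3.2.** *Let $a\in\mathbb Z^d_{>0}$, and let $E_j=\{y\in\mathbb B^d:a\cdot y=c_j\}$, $j=1,\dots,m$, be nonempty. Put $G=\sum_j\operatorname{conv}(E_j)$. Then*

$$F(d+1+m,d+1)\ge f(G)-2d.$$

*Proof.* Apply Remark 2.7. The face of $Q$ maximizing $a$ is a translate of $G$. Each facet of a face is its intersection with a facet of $Q$, so $f(Q)\ge f(G)$. Now use Corollary 2.6. ∎

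Let

$$\Gamma_D=\{v\in\mathbb B^D:v_iv_{i+1}=0\text{ for }1\le i<D\}$$

be the vertex set of the Fibonacci cube [7]. Its size is a Fibonacci number, and $\varphi^D\le|\Gamma_D|\le\varphi^{D+1}$.

The next lemma uses the signed binary expansions of the number with binary digits $101\cdots01$. That these are counted by Fibonacci numbers is a classical property of Stern's sequence; see [13].

**Lemma 3.3.** *Let $D$ be odd, and let*

$$\alpha=\big(1,2,4,\dots,2^D,\ (2^{D+1}-1)/3\big)\in\mathbb Z^{D+2}.$$

*There is an injective linear map $T:\mathbb R^{D+1}\to\mathbb R^{D+2}$ with the following property. For each $v\in\Gamma_D$, there is an integer $c(v)$ such that $\alpha\cdot y=c(v)$ has exactly two binary solutions $y^0(v)$ and $y^1(v)$. Their last coordinates are $0$ and $1$ respectively, and*

$$y^1(v)-y^0(v)=T(v,1).$$

*Proof.* Put $v_0=v_{D+1}=0$ and

$$\delta_i=(-1)^i(v_i+2v_{i+1}-1),\qquad i=0,\dots,D.$$

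Since $v$ has no consecutive ones, $\delta_i\in\{0,\pm1\}$. The terms involving $v$ telescope in the following sum:

$$\sum_{i=0}^D2^i\delta_i=-\sum_{i=0}^D(-2)^i=\frac{2^{D+1}-1}{3}.$$

Hence $y^0(v)=(\delta^+,0)$ and $y^1(v)=(\delta^-,1)$ have the same weight $c(v)$. By uniqueness of binary expansions, there is no other solution.

Their difference is $(-\delta,1)=T(v,1)$, where

$$T(v,\tau)=\Big(\big((-1)^{i+1}(v_i+2v_{i+1}-\tau)\big)_{i=0}^D,\ \tau\Big).$$

If $T(v,\tau)=0$, then $\tau=0$ and $v_{i+1}=-v_i/2$ for all $i$. Since $v_0=0$, this gives $v=0$. ∎

### 3.2. Few heavy items.

The first construction borrows two ideas of Castillo and Ferroni [3]. Hypersimplices detect the order of the coefficients, and a few auxiliary coordinates fix their values. Lemma 3.3 lets us offer many values at each rank.

**Proposition 3.4.** *Let $m\ge d$, let $h=\lceil\log m\rceil+1$, and suppose that $g=d-3h-3\ge1$. Then*

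$$F(d+1+m,d+1)\ge(m/17)^g-2d.$$

*Proof.* Take the weights $\alpha$ of Lemma 3.3 with $D=2h+1$, and an integer $\Lambda>\sum_i\alpha_i$. Increase the last weight by $\Lambda$, and add $g+h$ items of weight $\Lambda$. This gives $d$ items. Write a packing as $(x,y)$, where $x\in\mathbb B^{g+h}$ records the added items, and let $|x|=\sum_ix_i$.

Identify $u=(u_*,u_0,\dots,u_{h-1})\in\mathbb B^{h+1}$ with the string in $\Gamma_D$ obtained by inserting zeros between its entries. For $1\le s\le g+h$, the packings of weight $s\Lambda+c(u)$ form the set

$$E(s,u)=\{(x,y^0(u)):|x|=s\}\ \cup\ \{(x,y^1(u)):|x|=s-1\}.$$

Put $\lambda(u)=u_*+\sum_i2^iu_i$ and $\omega=\lfloor(m-2h)/g\rfloor\ge1$. Since $g\omega<m\le2^{h-1}$, the interval $(2^{h-1},2^h)$ contains disjoint blocks $W_1>\dots>W_g$ of $\omega$ integers each. Let $G$ be the sum of $\operatorname{conv}E(s,u)$ over the following $g\omega+2h\le m$ pairs:

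(a) $1\le s\le g$, $u_*=0$ and $\lambda(u)\in W_s$;

(b) $s=g+h-i$ and $u\in\{e_i,\ e_*+e_0+\dots+e_{i-1}\}$, for $0\le i<h$.

In (b), both choices of $u$ have $\lambda(u)=2^i$.

For a linear functional $\psi$ of $y$, define $\mu_\psi(u)=\psi\cdot(y^1(u)-y^0(u))$. This is an affine function of $u$, and every affine function arises because $T$ is injective. Fix $\psi$ with $\mu_\psi=\lambda$.

Choose one number from each block and list the chosen numbers in any order. Append $2^{h-1},\dots,2,1$ to obtain a vector $p\in\mathbb Z^{g+h}$. Let $G_p$ be the face of $G$ maximizing $(p,\psi)$.

**Claim 3.5.** *The faces $G_p$ are distinct facets of $G$.*

*Proof.* The entries of $p$ are distinct. Let $i(s)$ be the position of the $s$th largest. Each of the two parts of $E(s,u)$ has a unique maximizer, and these two maximizers tie exactly when $p_{i(s)}=\lambda(u)$. For every $s$, some listed pair ties, and all pairs in (b) tie.

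Suppose that $(q,\psi')$ is constant on $G_p$. Then $q_{i(s)}=\mu_{\psi'}(u)$ for every listed pair that ties. The pairs in (b) give

$$\mu_{\psi'}(e_i)=\mu_{\psi'}(e_*+e_0+\dots+e_{i-1}),\qquad 0\le i<h.$$

By induction on $i$, it follows that $\mu_{\psi'}=\gamma+\beta\lambda$ for some reals $\gamma,\beta$. Consequently $q=\gamma\mathbf 1+\beta p$.

The functional $(q,\psi')-\beta(p,\psi)$ is then constant on every $E(s,u)$, and hence on $G$. On the other hand, $(p,\psi)$ is not constant on any $E(1,u)$, so it is not constant on $G$. Thus $G_p$ has codimension 1 in $G$.

If $G_{p'}=G_p$, apply the same argument to $(p',\psi)$. It gives $\gamma=0$ and $\beta=1$, so $p'=p$. ∎

There are $g!\,\omega^g\ge(g\omega/\mathrm e)^g$ choices of $p$. Since $m\ge3h$, we have $g\omega\ge(m-2h)/2\ge m/6$. Lemma 3.2 and the monotonicity of $F$ complete the proof. ∎

### 3.3. Hyperplanes spanned by Fibonacci strings.

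Proposition 3.4 spends about $3\log m$ small items on auxiliary coordinates. This is too many when $m$ is exponential in $d$. For that range we use the following lemma, whose second case will count $\Pi_d$.

**Lemma 3.6.** *Let $(V,\theta)$ be $(\Gamma_D,\varphi)$ or $(\{0,\pm1\}^D,3)$, and let $r=\lceil\sqrt D\rceil$. For large $D$, at least*

$$\theta^{D^2}\,2^{-O(D^{3/2}\log D)}$$

*linear hyperplanes of $\mathbb R^{D+4r}$ are spanned by points of $V\times\mathbb B^{4r}$.*

*Proof.* We show that at least half of the integer vectors in a large box extend to normals of such hyperplanes.

For a set $I\subseteq\{1,\dots,D\}$ of indices of equal parity, let $V_I$ consist of those $v\in V$ that vanish on $I$ and satisfy $v+\sigma\in V$ for every binary vector $\sigma$ supported on $I$. If $|I|\le2r$, then

$$|V_I|\ge\nu:=\theta^D2^{-6r}.$$

For $V=\Gamma_D$, this holds because $V_I$ contains all strings that vanish on $I$ and its neighbours, which are at most $6r$ positions. For $V=\{0,\pm1\}^D$, we have $|V_I|\ge3^{D-2r}$.

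By Bertrand's postulate, there is a prime $\ell$ with

$$\tfrac12\nu D^{-3r}\le\ell\le\nu D^{-3r}.$$

For large $D$ we have $3\le\ell\le3^D$. All congruences below are modulo $\ell$.

Call $I$ *admissible* if $1\le|I|\le r$ and its elements have equal parity. Call $p\in\{0,\dots,\ell-1\}^D$ *good* if, for every admissible $I$, the numbers $p\cdot v$ with $v\in V_I$ cover all residues. The first claim is a covering argument of the kind used by Erdős and Rényi [11].

**Claim 3.7.** *At least half of the vectors $p$ are good.*

*Proof.* Choose $p$ uniformly at random, and fix an admissible $I$. Take a set $J$ of $r$ further indices of the same parity, and put $U=V_{I\cup J}$. Then $U+e_j\subseteq V_I$ for all $j\in J$.

Let $n_\rho$ be the number of $u\in U$ with $p\cdot u\equiv\rho$. Two distinct points of $U$ have congruent values with probability $1/\ell$. Hence

$$\mathbb E\sum_\rho\big(n_\rho-|U|/\ell\big)^2\le|U|.$$

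The fraction $\eta$ of residues with $n_\rho=0$ therefore satisfies $\mathbb E\eta\le\ell/|U|\le D^{-3r}$. By Markov's inequality, $\eta\le D^{-r}$ except with probability at most $D^{-2r}$.

The numbers $n_\rho$ do not depend on the entries $p_j$ with $j\in J$. Condition on the other entries, and suppose that $\eta\le D^{-r}$. A residue $\rho$ is missed by $V_I$ only if $n_{\rho-p_j}=0$ for all $j\in J$. This has probability $\eta^r\le D^{-D}$.

There are at most $D^r$ admissible sets. So $p$ fails to be good with probability at most

$$D^r\big(D^{-2r}+3^DD^{-D}\big)<\tfrac12.\qquad∎$$

Fix a good $p$, and let $V(\rho)=\{v\in V:p\cdot v\equiv\rho\}$. Each class $V(\rho)$ is nonempty.

**Claim 3.8.** *There are residues $\rho_1,\dots,\rho_{3r}$ such that the differences within the classes $V(\rho_1),\dots,V(\rho_{3r})$ together span $\mathbb R^D$.*

*Proof.* We choose the classes one at a time. Suppose that the differences obtained so far span a subspace $W$ of codimension $\kappa>0$. Complete $W$ to $\mathbb R^D$ with $\kappa$ unit vectors. Among their indices is an admissible set $I$ of size $\min\{r,\lceil\kappa/2\rceil\}$. There is a linear map $\xi:\mathbb R^D\to\mathbb R^I$ with $\xi(W)=0$ and $\xi(e_i)=e_i$ for $i\in I$.

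For each residue $\rho$, choose $u(\rho)\in V_I$ with $p\cdot u(\rho)\equiv\rho$. Regard $\mathbb Z^I$ as a subset of $\mathbb Z^D$, and define

$$\Phi(z)=z+\xi\big(u(-p\cdot z)\big),\qquad z\in\mathbb Z^I.$$

For $\sigma\in\mathbb B^I$, the point $v=u(-p\cdot(z+\sigma))+\sigma$ belongs to $V(-p\cdot z)$, and $\Phi(z+\sigma)=z+\xi(v)$. Thus $\Phi$ sends all vertices of the unit cube $z+[0,1]^I$ into the set $z+\xi(V(-p\cdot z))$.

Extend $\Phi$ to $\mathbb R^I$ by multilinear interpolation on each unit cube. The extension is continuous, and $\Phi(z)-z$ is bounded. For every $y\in\mathbb R^I$, Brouwer's theorem gives a fixed point of the bounded map $z\mapsto y+z-\Phi(z)$. Hence $\Phi$ is onto.

The image of each cube lies in the convex hull of the images of its vertices. Countably many proper affine subspaces cannot cover $\mathbb R^I$. Therefore some set $\xi(V(\rho))$ affinely spans $\mathbb R^I$, and adding this class lowers the codimension by at least $|I|$.

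There are at most $D/r\le r$ steps with $|I|=r$. Once $|I|<r$, the codimension is less than $2r$, so at most $2r$ steps remain. We repeat a class if fewer than $3r$ were used. ∎

Take the representatives $0\le\rho_j<\ell$, and put $h=\lceil\log(D+1)\rceil$. For large $D$, we have $2h+1\le r$. Extend $p$ to a vector $\pi\in\mathbb Z^{D+4r}$ by appending:

- $3r$ *class* entries $-\rho_1,\dots,-\rho_{3r}$;
- $2h$ *scale* entries $2^i\ell$ and $-2^i\ell$, for $0\le i<h$;
- one *unit* entry $-\ell$;
- zeros in the remaining positions.

We show that the points of $V\times\mathbb B^{4r}$ orthogonal to $\pi$ span $\pi^\perp$. Let $\pi'$ be orthogonal to all of these points. After subtracting a multiple of $\pi$, we may assume that its unit entry is zero. We must show that $\pi'=0$.

Since $0\in V$, the entries of $\pi'$ in the remaining positions vanish. The identities

$$2^i\ell-\ell-\sum_{j<i}2^j\ell=0,\qquad 2^i\ell-2^i\ell=0$$

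give further points orthogonal to $\pi$. By induction on $i$, they show that all scale entries of $\pi'$ vanish.

If $v\in V(\rho_j)$, then $p\cdot v-\rho_j$ is $\ell$ times an integer of absolute value at most $D<2^h$. So $v$ extends to a point orthogonal to $\pi$ by using class coordinate $j$ and suitable scale coordinates. Let $p'$ consist of the first $D$ entries of $\pi'$. It follows that $p'\cdot v$ equals minus the $j$th class entry of $\pi'$ for all $v\in V(\rho_j)$. By Claim 3.8, $p'=0$, and then the class entries vanish too.

Different vectors $p$ give different hyperplanes, because the unit entry is always $-\ell$. By Claim 3.7, we obtain at least $\ell^D/2$ hyperplanes. Since $\ell=\theta^D2^{-O(\sqrt D\log D)}$, the lemma follows. ∎

### 3.4. Many heavy items.

**Proposition 3.9.** *For large $d$ and all $m\ge6d$,*

$$F(d+1+m,d+1)+2d\ \ge\ \min\{m,\varphi^d\}^d\,2^{-O(d^{3/2}\log d)},$$

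*where the implied constant is absolute.*

*Proof.* Choose $D$ as large as possible subject to $D+8r+3\le d$, where $r=\lceil\sqrt D\rceil$. Then $D=d-O(\sqrt d)$. Put

$$\mathcal V=\Gamma_D\times\mathbb B^{4r},\qquad R=D+4r<d.$$

We have $\log|\mathcal V|=d\log\varphi+O(\sqrt d)$.

Insert a zero before each of the last $4r$ coordinates, and append another zero if needed to make the length odd. This embeds $\mathcal V$ linearly in some $\Gamma_{D'}$ with $D'$ odd and $D'+2\le d$. We use the weights of Lemma 3.3 for $D'$.

Let $\mathcal C\subseteq\mathcal V$ contain $0$ and the unit vectors, and take the capacities $c(v)$ for $v\in\mathcal C$. By Lemma 3.3, the polytope $G$ of Lemma 3.2 is affinely isomorphic to the full-dimensional zonotope

$$\sum_{v\in\mathcal C}[0,(v,1)]\subseteq\mathbb R^{R+1}.$$

Suppose that points of $\mathcal C$ span a linear hyperplane $\pi^\perp$ of $\mathbb R^R$. Since $0\in\mathcal C$, generators of the zonotope span $\pi^\perp\times\mathbb R$. Hence $(\pi,0)$ is a facet normal. So $f(G)$ is at least the number of linear hyperplanes spanned by $\mathcal C$.

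Let $\mathcal C$ consist of $0$, the unit vectors, and a uniformly random subset of $\mathcal V$ of size

$$m'=\min\{m-R-1,\ |\mathcal V|\}.$$

Then $|\mathcal C|\le m$ and $m'-R\ge\frac14\min\{m,|\mathcal V|\}$.

Fix a basis in $\mathcal V$ for each hyperplane given by Lemma 3.6. Each basis has $R-1$ elements, so it lies in $\mathcal C$ with probability at least

$$\left(\frac{m'-R}{|\mathcal V|}\right)^{d}\ge\left(\frac{\min\{m,\varphi^d\}}{\varphi^d}\right)^d2^{-O(d^{3/2})}.$$

The number of these hyperplanes is at least $\varphi^{d^2}2^{-O(d^{3/2}\log d)}$. Some choice of $\mathcal C$ retains at least the expected number of them. Lemma 3.2 and the monotonicity of $F$ finish the proof. ∎

*Proof of Theorem 3.1(ii).* Put $d=k-1$ and $m=n-k$, so that $m\ge n/2\ge k$. There are two cases.

*Case 3.10.* $\log m\le d^{3/4}$.

Proposition 3.4 applies with $g=k-O(k^{3/4})$. Since $\log(m/17)\ge\log n-O(1)$ and $n\ge2k$, it gives

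$$\log F(n,k)\ge\big(1-O(1/\log k)\big)\,k\log n.$$

*Case 3.11.* $\log m>d^{3/4}$.

For large $k$, we have $m\ge6d$, so Proposition 3.9 applies. Moreover, $\log\min\{m,\varphi^d\}\ge d^{3/4}$ and $\min\{m,\varphi^d\}\ge\frac12\min\{n,\varphi^k\}$. Therefore

$$\log F(n,k)\ge\big(1-O(k^{-1/4}\log k)\big)\,k\log\min\{n,\varphi^k\}.$$

Both estimates imply the stated bound. ∎

By Proposition 2.8, the whole class of $k$-graphic sets requires every vector of $\Pi_{k-1}$, up to order. The next corollary shows that this is far more than any one polytope uses. Counts of this kind are closely related to singularity estimates for random matrices [9]; here the count follows directly from Lemma 3.6.

**Corollary 3.12.** *$|\Pi_d|=3^{d^2-O(d^{3/2}\log d)}$, and the same estimate holds up to permutations of the entries.*

*Proof.* A member of $\Pi_d$ is determined by $d-1$ vectors of $\{0,\pm1\}^d$, so $|\Pi_d|\le3^{d^2}$.

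For the lower bound, apply the second case of Lemma 3.6 with $D$ as large as possible subject to $D+4r\le d$. Take a primitive normal of each hyperplane, replace its entries by their absolute values, and pad it with zeros. The result lies in $\Pi_d$, and this map is at most $2^d$-to-one. Identifying permuted vectors costs at most a factor $d!$. ∎

*Remark 3.13.* The $k$-graphic class thus needs $3^{(1+o(1))k^2}$ coefficient vectors. A single polytope uses at most $2^{k^2}$ of them for its extra facets, and it can use $\varphi^{(1-o(1))k^2}$. We have not determined whether $k^{-2}\log\max_nF(n,k)$ converges, nor where its limit points lie in $[\log\varphi,1]$.
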